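\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inprod}{\langle}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Minimax Rates for Statistical Learning with Coherent Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

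\begin{abstract}
We determine, up to universal constants, the dimension-free minimax rate of convex learning under every law-invariant coherent risk measure $\rho$.
For $n$ samples and $G$-Lipschitz convex losses in $[0,1]$ on a domain of diameter $D$, with $GD\ge1$, the rate is the largest value of $\rho$ on a vector in $[0,1]^n$ of Euclidean norm at most $GD$.
For conditional value-at-risk (CVaR) at level $\alpha$, we obtain the rate $\min\{1,GD,GD/\sqrt{\alpha n}\}$ for all parameters. This improves the bound of Soma and Yoshida by a factor $\sqrt\alpha$ and removes the logarithms from that of Levy, Carmon, Duchi, and Sidford.
We also give a one-pass algorithm that is optimal within a factor $O(\sqrt{\log n})$ for all spectral risks and all $\phi$-divergence balls.
For the $\chi^2$ ball, it lowers the number of gradient evaluations from $\tilde O(\eps^{-3})$ to $O(\eps^{-2}\log(1/\eps))$.
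\end{abstract}

\section{Introduction}

A learner receives $n$ i.i.d.\ samples from an unknown distribution $\caD$ and must choose a point $w$ in a compact convex set $K\subseteq\bbR^d$ of diameter at most $D$.
The loss $\ell(\cdot\,;z)$ is convex and $G$-Lipschitz, with values in $[0,1]$ on $K$.
A risk-averse learner scores $w$ by $\rho_\caD(w)=\rho(\ell(w;z))$, where $z\sim\caD$ and the risk measure $\rho$ gives extra weight to large losses.
The \emph{excess risk} of an algorithm with output $\hat w$ is
\[
\E[\rho_\caD(\hat w)]-\min_{w\in K}\rho_\caD(w).
\]

The usual choices of $\rho$ are \emph{law-invariant} and \emph{coherent}~\citep{Artzner}: they depend only on the distribution of the loss, and they are monotone, convex, positively homogeneous, and translation equivariant.
Examples include $\CVaR_\alpha$, which is the mean of the upper $\alpha$-tail, mixtures of CVaRs (spectral risks), mean-semideviations, and worst-case expectations over a divergence ball around $\caD$.

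\citet{Soma} proved that online gradient descent has excess CVaR $O\bigl((G+1)(D+1)/(\alpha\sqrt n)\bigr)$ in any dimension.
Later work sharpened this bound and treated some other risk measures individually, but a polynomial gap remained even for the $\chi^2$ ball.
Uniform convergence cannot close such gaps, since it depends on the dimension already for the expected loss~\citep{SSSS}.
We therefore ask \emph{which property of a risk measure determines the number of samples needed to minimize it}.

\subsection{Our Contribution}
For $a\in\bbR^n$, write $\rho(a)$ for the risk of a uniformly random coordinate of $a$, and define
\[
M_n(r)=\max\{\rho(a): a\in[0,1]^n,\ \norm{a}\le r\}.
\]
Constants hidden in our bounds are universal; in particular, they do not depend on $\rho$ or $d$.
\begin{itemize}
\itemsep=0pt
\item Our main result is that, for every law-invariant coherent $\rho$, every $n\ge2$, and $GD\ge1$, the optimal worst-case excess risk is
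\[
\Theta\bigl(M_n(GD)\bigr)
\]
(Theorems~\ref{thm:main} and~\ref{thm:lower}). The worst case ranges over all dimensions. Table~\ref{tab} gives examples. For CVaR, the result holds without the condition $GD\ge1$.
\item For CVaR, a one-pass algorithm has excess risk at most $(\sqrt2GD+2)/\sqrt{\alpha n}$ and computes at most $\alpha n+1$ subgradients (Theorem~\ref{thm:cvar}).
\item For all spectral risks and $\phi$-divergence balls, with $GD\ge1$, the same algorithm run with several thresholds is optimal within a factor $O(1+\sqrt{\log n}/(GD))$ (Theorem~\ref{thm:div}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Risk measure & Minimax excess risk, up to constants\\
\midrule
$\CVaR_\alpha$ & $\min\{1,\sqrt{x/\alpha}\}$\\
$\chi^2$ ball of radius $\beta\ge0$ & $\min\{1,\sqrt{(1+\beta)x}\}$\\
$\E X+\norm{[X-\E X]_+}_{L^p}$, $p\ge2$ & $x^{1/p}$\\
Kullback--Leibler ball of radius $\beta\ge1$ & $\min\{1,\beta/\ln(1/x)\}$\\
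\bottomrule
\end{tabular}
\caption{Rates for $GD\ge1$ and $x=(GD)^2/n\le1/2$. They are computed in Appendix~\ref{app:examples}.}\label{tab}
\end{table}

\subsection{Related Work}
The closest work is that of \citet{Levy}, whose dimension-free bounds for CVaR and the $\chi^2$ ball are the best we know of.
For fixed $G$ and $D$, their multilevel Monte Carlo method reaches excess CVaR $\eps$ with $\tilde O(\alpha^{-1}\eps^{-2})$ samples and gradient evaluations, which they prove optimal up to logarithms.
For the $\chi^2$ ball of radius $\beta\ge 1$, they obtain $\tilde O(\beta\eps^{-3})$, against the lower bound $\Omega(\beta\eps^{-2})$ of \citet{Duchi}.
We close both gaps in sample complexity. In gradient complexity, we close the first and reduce the second to one logarithm.

\citet{Meng} use separate step sizes for the parameter and the CVaR threshold, as we do; their bound scales as $1/(\alpha\sqrt n)$.
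\citet{Mansouri} gives sharp CVaR rates for finite classes and lower bounds for convex ones, with a focus on privacy.
\citet{Jia} give nearly matching bounds for the mean-semideviation.
\citet{Holland} treat spectral risks, and \citet{Bartl} treat general law-invariant risks of linear losses; both bounds depend on the dimension.
\citet{Li} studies estimation of the $\phi$-divergence risk of a fixed random variable, and names decision variables and general coherent risks as future directions.

Our proofs use several existing ideas.
The online analysis follows the reduction of \citet{Soma}, and it counts threshold crossings by the telescoping argument of adaptive conformal inference~\citep{Gibbs}.
The offline algorithm combines iterative localization~\citep{AllenZhu,FKT} with recursive estimation of differences, as in SARAH~\citep{Nguyen}.
The expected empirical risk as a surrogate, and the Efron--Stein bound for its gradient, come from \citet{Levy}.
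Truncation of dual densities also appears in \citet{Li}.
The main new estimate is Lemma~\ref{lem:diff}, which controls differences of risks uniformly over spectra without a logarithmic loss.

\subsection{Organization}
Section~\ref{sec:pre} reduces the problem to square-integrable spectra.
Section~\ref{sec:convex} contains the algorithms, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:concl} the remaining questions.
Proofs of the technical lemmas are in the appendix.

\section{Preliminaries}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$, and $r=GD$.
The Euclidean norm is $\norm{\cdot}$, and $\norm{\cdot}_p$ is the $L^p$ norm of a function on $(0,1]$ or of a random variable.
We take $\ell(\cdot\,;z)$ to be convex and $G$-Lipschitz on all of $\bbR^d$, as such an extension from $K$ always exists.

For a bounded random variable $X$, let $Q_X$ be its nonincreasing quantile function, and put $T_\alpha(X)=\int_0^\alpha Q_X(u)\,du$, so that $\CVaR_\alpha=T_\alpha/\alpha$.
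We use the standard formulas~\citep{Rockafellar,Follmer}
\begin{equation}\label{eq:T}
T_\alpha(X)=\min_{\tau\in\bbR}\{\alpha\tau+\E[X-\tau]_+\}=\max\{\E[\chi X]:0\le\chi\le1,\ \E\chi=\alpha\}.
\end{equation}
If $X\in[0,1]$, the minimum is attained in $[0,1]$, and
\begin{equation}\label{eq:layer}
T_\alpha(X)=\int_0^1\min\{\alpha,\Pr(X>t)\}\,dt.
\end{equation}

A \emph{spectrum} is a nonnegative, nonincreasing, integrable function $\sigma$ on $(0,1]$; its integral need not be one.
Define $\rho_\sigma(X)=\int_0^1\sigma Q_X$.
Writing $\sigma(u)=\mu([u,1])$ a.e.\ for a measure $\mu$ on $(0,1]$ gives $\rho_\sigma=\int T_\alpha\,d\mu(\alpha)$.
Thus $\rho_\sigma$ is monotone, convex, and $\norm{\sigma}_1$-Lipschitz in the supremum norm.

\begin{lemma}[\citealp{Kusuoka,Jouini}; see {\citealp[Section~4.5]{Follmer}}]
Every law-invariant coherent risk measure on the bounded random variables of an atomless standard probability space has the form $\rho=\sup_{\sigma\in\Sigma_\rho}\rho_\sigma$, where $\Sigma_\rho$ is a set of spectra of integral one.
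\end{lemma}

The quantity $M_n$ enters our upper bounds only through the next lemma.

\begin{lemma}\label{lem:trunc}
Let $r\ge1$, $M=M_n(r)$, and $c=M/r^2$.
For $\sigma\in\Sigma_\rho$, put $\sigma^\circ=c\sum_{j=1}^n\one\{\sigma\ge jc\}$, and let $\alpha_j(\sigma)$ be the length of the interval $\{\sigma\ge jc\}$. Then
\[
\norm{\sigma^\circ}_2^2=c^2\sum_{j=1}^n(2j-1)\alpha_j(\sigma)\le\frac{2nM^2}{r^2}.
\]
Moreover, $0\le\rho(X)-\sup_{\sigma\in\Sigma_\rho}\rho_{\sigma^\circ}(X)\le3M$ for every $X\in[0,1]$.
\end{lemma}

\subsection{Online Convex Optimization}
We need only the regret bound of \citet{Zinkevich}.
If $C$ is closed and convex, $x_1\in C$, and $x_{i+1}=\proj_C(x_i-\eta g_i)$ for arbitrary vectors $g_i$, then every $x\in C$ satisfies
\begin{equation}\label{eq:ogd}
\sum_{i=1}^n\inprod{g_i,x_i-x}\le\frac{\norm{x_1-x}^2}{2\eta}+\frac\eta2\sum_{i=1}^n\norm{g_i}^2.
\end{equation}

\section{Convex Loss}\label{sec:convex}
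Section~\ref{sec:online} treats algorithms that evaluate each sample at a single point.
Section~\ref{sec:offline} allows repeated evaluations and reaches the minimax rate for every $\rho$.
The two parts are independent.

\subsection{Online Algorithms}\label{sec:online}
\subsubsection{General Framework}
Fix a nonempty compact convex set $\caA\subseteq[0,1]^k$ of vectors of tail levels, and define
\[
F_\caA(w)=\max_{\alpha\in\caA}\sum_{j=1}^kT_{\alpha_j}(\ell(w;z)),\qquad
f(w,\tau;z)=\sum_{j=1}^k[\ell(w;z)-\tau_j]_++\max_{\alpha\in\caA}\inprod{\alpha,\tau}.
\]
Algorithm~\ref{alg:online} is gradient descent on $f$ with a separate step size for each threshold. Its parameters are
\[
W^2=\max_{\alpha\in\caA}\sum_{j=1}^k(2j-1)(1+n\alpha_j),\qquad h=\sum_{j=1}^k\frac1{2j-1}\le1+\ln k.
\]
The thresholds are not projected, so their final values record how often the loss exceeded them.

\begin{algorithm}[h!]
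\caption{Online Gradient Descent with Several Thresholds}\label{alg:online}
\begin{algorithmic}[1]
\STATE Take any $w_1\in K$. Set $\tau_1\gets(1,\dots,1)$, $\eta\gets D/(GW)$, and $\gamma\gets\sqrt{h/2}/W$.
\FOR{$i=1,\dots,n$}
\STATE Choose $\alpha_i\in\argmax_{\alpha\in\caA}\inprod{\alpha,\tau_i}$ and receive $z_i$.
\STATE $I_{ij}\gets\one\{\ell(w_i;z_i)>\tau_{ij}\}$ for $j\in[k]$, and $V_i\gets\sum_jI_{ij}$.
\STATE $w_{i+1}\gets\proj_K(w_i-\eta V_ig_i)$, where $g_i\in\partial\ell(w_i;z_i)$.
\STATE $\tau_{i+1,j}\gets\tau_{ij}+\gamma(2j-1)(I_{ij}-\alpha_{ij})$ for $j\in[k]$.
\ENDFOR
\RETURN $\hat w=\frac1n\sum_{i=1}^nw_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
Algorithm~\ref{alg:online} satisfies $\E F_\caA(\hat w)-\min_KF_\caA\le W(GD+\sqrt{2h})/n$.
\end{theorem}
\begin{proof}
Threshold $j$ rises only when it is below $1$, so it never exceeds $1+\gamma(2j-1)$. Summing its updates gives
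\begin{equation}\label{eq:count}
\sum_{i=1}^nI_{ij}\le1+\sum_{i=1}^n\alpha_{ij}.
\end{equation}
Since $\frac1n\sum_i\alpha_i\in\caA$, both $\sum_{i,j}(2j-1)I_{ij}$ and $\sum_{i,j}(2j-1)\alpha_{ij}$ are at most $W^2$.
Any $V$ distinct positive odd integers sum to at least $V^2$, and $(I_{ij}-\alpha_{ij})^2\le I_{ij}+\alpha_{ij}$. Hence
\[
\sum_iV_i^2\le W^2,\qquad\sum_{i,j}(2j-1)(I_{ij}-\alpha_{ij})^2\le2W^2.
\]

By \eqref{eq:T}, $\E_zf(w,\tau;z)\ge F_\caA(w)$ for all $\tau\in\bbR^k$.
Let $w^*$ minimize $F_\caA$ over $K$.
The minimax theorem on $[0,1]^k\times\caA$ and \eqref{eq:T} give $\tau^*\in[0,1]^k$ with $\E_zf(w^*,\tau^*;z)=F_\caA(w^*)$.
The vector $(V_ig_i,\alpha_i-I_i)$ is a subgradient of $f(\cdot\,;z_i)$ at $(w_i,\tau_i)$.
Applying \eqref{eq:ogd} to $w$ and to each threshold, we get
\[
\sum_{i=1}^n\bigl(f(w_i,\tau_i;z_i)-f(w^*,\tau^*;z_i)\bigr)
\le\frac{D^2}{2\eta}+\frac{\eta G^2W^2}2+\frac h{2\gamma}+\gamma W^2=W(GD+\sqrt{2h}).
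\]
As $z_i$ is independent of $(w_i,\tau_i)$, the left side has expectation at least $\sum_i(\E F_\caA(w_i)-F_\caA(w^*))$.
Convexity of $F_\caA$ finishes the proof.
\end{proof}

\subsubsection{CVaR and Divergence Balls}
\begin{theorem}\label{thm:cvar}
With $k=1$ and $\caA=\{\alpha\}$, Algorithm~\ref{alg:online} has excess $\CVaR_\alpha$ at most $(\sqrt2GD+2)/\sqrt{\alpha n}$.
It needs $n$ loss values and at most $\alpha n+1$ subgradients.
\end{theorem}
\begin{proof}
The risk bound is trivial if $\alpha n<1$.
Otherwise, use Theorem~\ref{thm:online} with $h=1$ and $W^2=1+\alpha n\le2\alpha n$, and divide by $\alpha$.
A subgradient is needed only when $I_{i1}=1$, so \eqref{eq:count} bounds their number.
\end{proof}

Call $\rho$ \emph{mixture-closed} if $\Sigma_\rho$ can be chosen so that the laws of $\sigma(U)$, for $\sigma\in\Sigma_\rho$ and $U$ uniform on $(0,1]$, form a convex set.
A spectral risk is mixture-closed because $\Sigma_\rho$ is a singleton.
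So is the risk of a $\phi$-divergence ball,
\[
\rho(X)=\sup\{\E[VX]:V\ge0,\ \E V=1,\ \E\phi(V)\le\beta\},
\]
because its spectra are the quantile functions of the feasible $V$, and the constraints are linear in the law of $V$.

\begin{theorem}\label{thm:div}
If $\rho$ is mixture-closed and $r=GD\ge1$, then Algorithm~\ref{alg:online} with $k=n$ and a suitable $\caA$ has excess risk at most
\[
\Bigl(5+\frac{3\sqrt{1+\ln n}}{r}\Bigr)M_n(r).
\]
\end{theorem}
\begin{proof}
In the notation of Lemma~\ref{lem:trunc}, let $\caA$ be the closure of $\{(\alpha_j(\sigma))_{j\in[n]}:\sigma\in\Sigma_\rho\}$.
It is convex because $\alpha_j(\sigma)=\Pr(\sigma(U)\ge jc)$ is linear in the law of $\sigma(U)$.
Since $\rho_{\sigma^\circ}=c\sum_jT_{\alpha_j(\sigma)}$, the lemma gives $0\le\rho_\caD-cF_\caA\le3M$ on $K$ and $W^2\le n^2+2n^2r^2\le3n^2r^2$.
By Theorem~\ref{thm:online}, the excess risk is at most $3M+\sqrt3\,cr(r+\sqrt{2h})=(3+\sqrt3+\sqrt{6h}/r)M$.
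\end{proof}

For the $\chi^2$ ball, $\phi(v)=(v-1)^2/2$, and Cauchy--Schwarz gives $M_n(r)\le r\sqrt{(1+2\beta)/n}$.
Thus $n\ge2$ evaluations of the loss and its subgradient yield excess risk
\[
O\left(\bigl(GD+\sqrt{\log n}\bigr)\sqrt{\frac{1+\beta}n}\right).
\]
If $GD<1$, apply the theorem with $1/D$ in place of $G$.
Like \citet{Levy}, we count evaluations. Each of our steps also updates $n$ thresholds and maximizes a linear function over $\caA$, so this is not a bound on running time.

\subsection{Offline Algorithms}\label{sec:offline}
We now drop the assumption on $\rho$ and remove the logarithm.
After rescaling $w$, we may assume $G=1$ and $D=r$.
Fix a nonempty convex set $\Sigma$ of spectra that is compact in $L^2$ and satisfies $\norm{\sigma}_2\le\kappa$ for all $\sigma\in\Sigma$. Put
\[
R(w,\sigma)=\rho_\sigma(\ell(w;z)),\qquad F(w)=\max_{\sigma\in\Sigma}R(w,\sigma).
\]
Let $R_S$ denote $R$ with $\caD$ replaced by the empirical distribution of a sample $S$.
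Both $R$ and $R_S$ are linear and continuous in $\sigma$, and convex and $\kappa$-Lipschitz in $w$.

\subsubsection{Smoothing and Local Estimates}
A perturbation removes ties and kinks.
Append to each sample independent variables $\xi$ and $\zeta$, uniform on the unit ball and on $[0,1]$, and replace the loss by
\[
\frac{\ell(w+\theta\xi;z)+\theta+\theta\zeta}{1+3\theta},\qquad\theta=\frac r{\sqrt n}.
\]
The new loss is convex and $1$-Lipschitz. On $K$, it lies in $[0,1]$ and within $3\theta$ of the old loss.
The excess of $F$ therefore changes by at most $6\kappa r/\sqrt n$, which our bounds absorb.
From now on, $\ell$ denotes the new loss.
At any fixed $w$, the sampled losses are almost surely distinct and differentiable.
Hence $R_S(\cdot,\sigma)$ is almost surely differentiable at $w$, and $\nabla\E R_S=\E\nabla R_S$ by dominated convergence.

\begin{lemma}\label{lem:var}
For fixed $w\in K$ and $\sigma\in\Sigma$, and $S\sim\caD^m$, we have $\E\norm{\nabla R_S(w,\sigma)-\E\nabla R_S(w,\sigma)}^2\le4\kappa^2/m$.
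\end{lemma}

The analogous bound for the gradient of $\max_\sigma R_S$ is false, as \citet{Levy} show for the $\chi^2$ ball.
We handle the maximum through function values instead.

\begin{lemma}\label{lem:diff}
For fixed $w,w'\in K$ and $S\sim\caD^m$,
\[
\E\max_{\sigma\in\Sigma}\abs[\big]{R_S(w,\sigma)-R_S(w',\sigma)-R(w,\sigma)+R(w',\sigma)}\le\frac{15\kappa}{\sqrt m}\sqrt{\norm{w-w'}}.
\]
If $\Sigma=\{\alpha^{-1}\one_{(0,\alpha]}\}$ and $\kappa=\alpha^{-1/2}$, the bound also holds with $\norm{w-w'}$ in place of its square root.
In addition, for every $\Sigma$, we have $\E\max_{\sigma\in\Sigma}\abs{R_S(w,\sigma)-R(w,\sigma)}\le15\kappa/\sqrt m$.
\end{lemma}

\subsubsection{Localized Risk Minimization}
Algorithm~\ref{alg:offline} solves $O(\log n)$ convex programs with increasing regularization and decreasing sample sizes.
It maintains an estimate $b_k(\sigma)$ of $R(w_k,\sigma)$ for all $\sigma$ at once.
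The later samples are too small to estimate the risk itself, so they are used only to estimate its change.
At most $3N\le n$ samples are used.

\begin{algorithm}[h!]
\caption{Localized Risk Minimization ($n\ge3$)}\label{alg:offline}
\begin{algorithmic}[1]
\STATE Let $N=2^J$ be the largest power of two with $3N\le n$. Set $\nu\gets\kappa/\sqrt n$ and $\lambda_k\gets8^k\nu/r$.
\STATE Take any $w_0\in K$ and a sample $S_0$ of size $N$. Set $b_0\gets R_{S_0}(w_0,\cdot)$.
\FOR{$k=1,\dots,J$}
\STATE Take fresh samples $S_k$ and $S_k'$, each of size $N/2^k$.
\STATE Define $\Phi_k(w,\sigma)=b_{k-1}(\sigma)+R_{S_k}(w,\sigma)-R_{S_k}(w_{k-1},\sigma)+\frac{\lambda_k}2\norm{w-w_{k-1}}^2$.
\STATE $w_k\gets\argmin_{w\in K}\max_{\sigma\in\Sigma}\Phi_k(w,\sigma)$.
\STATE $b_k\gets b_{k-1}+R_{S_k'}(w_k,\cdot)-R_{S_k'}(w_{k-1},\cdot)$.
\ENDFOR
\RETURN $w_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
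Let $\rho$ be any law-invariant coherent risk measure, and let $GD\ge1$.
With a suitable $\Sigma$, Algorithm~\ref{alg:offline} outputs $\hat w\in K$ such that
\[
\E[\rho_\caD(\hat w)]-\min_{w\in K}\rho_\caD(w)\le C\,M_n(GD),
\]
where $C$ is a universal constant. For $\rho=\CVaR_\alpha$, this holds for all $GD>0$. For $n\le2$, any point of $K$ satisfies the bound.
\end{theorem}

The theorem follows from Lemma~\ref{lem:trunc} and the next bound.

\begin{lemma}\label{lem:local}
Algorithm~\ref{alg:offline} satisfies $\E F(w_J)-\min_KF=O(\kappa(r+1)/\sqrt n)$.
If $\Sigma=\{\alpha^{-1}\one_{(0,\alpha]}\}$ and $\kappa=\alpha^{-1/2}$, the bound is $O(\kappa r/\sqrt n)$.
\end{lemma}
\begin{proof}
Let $\nu_k=\kappa\sqrt{2^k/N}\le\sqrt6\,2^{k/2}\nu$. Define the tracking error and a perturbed objective by
\[
e_k=b_k-R(w_k,\cdot),\qquad F_k(w)=\max_{\sigma\in\Sigma}\{R(w,\sigma)+e_k(\sigma)\},
\]
and write $\norm{e}_\Sigma=\max_{\sigma\in\Sigma}\abs{e(\sigma)}$.
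Let $\E_k$ denote expectation given the samples of the stages before $k$, and put $\bar\Phi_k=\E_k\Phi_k$.
This function is continuous, strongly convex in $w$, and affine in $\sigma$.
It therefore has a saddle point $(u_k,\sigma_k)\in K\times\Sigma$, which depends only on the earlier stages.
Let $u_0$ minimize $F$ over $K$, and set
\[
a_k=\norm{u_k-w_{k-1}},\qquad d_k=\norm{u_k-w_k}.
\]
By Lemma~\ref{lem:diff} and Jensen's inequality, for any $w\in K$ determined by the earlier stages, both $\E_k\max_\sigma\Phi_k(w,\sigma)$ and $\max_\sigma\bar\Phi_k(w,\sigma)$ lie in the interval
\begin{equation}\label{eq:model}
F_{k-1}(w)+\frac{\lambda_k}2\norm{w-w_{k-1}}^2\pm15\nu_k\sqrt{\norm{w-w_{k-1}}}.
\end{equation}

\paragraph{Step 1: distance from $w_k$ to $u_k$.}
Let $v=\nabla\Phi_k(u_k,\sigma_k)-\nabla\bar\Phi_k(u_k,\sigma_k)$, so that $\E_k\norm{v}^2\le4\nu_k^2$ by Lemma~\ref{lem:var}.
Since $u_k$ minimizes $\bar\Phi_k(\cdot,\sigma_k)$ over $K$, we have $\inprod{\nabla\bar\Phi_k(u_k,\sigma_k),w_k-u_k}\ge0$.
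Using strong convexity twice,
\begin{align*}
\max_\sigma\Phi_k(u_k,\sigma)&\ge\Phi_k(w_k,\sigma_k)+\frac{\lambda_k}2d_k^2\tag{optimality of $w_k$}\\
&\ge\Phi_k(u_k,\sigma_k)-\norm{v}d_k+\lambda_kd_k^2\\
&\ge\Phi_k(u_k,\sigma_k)-\frac{\norm{v}^2}{2\lambda_k}+\frac{\lambda_k}2d_k^2.
\end{align*}
The saddle property gives $\E_k\Phi_k(u_k,\sigma_k)=\max_\sigma\bar\Phi_k(u_k,\sigma)$. Taking expectations and using \eqref{eq:model} at $u_k$, we get
\begin{equation}\label{eq:dist}
\lambda_k\E_kd_k^2\le60\nu_k\sqrt{a_k}+4\nu_k^2/\lambda_k.
\end{equation}

\paragraph{Step 2: change over one stage.}
We have $\max_\sigma\bar\Phi_k(u_k,\sigma)\le\max_\sigma\bar\Phi_k(u_{k-1},\sigma)$. Applying \eqref{eq:model} to both sides yields
\begin{equation}\label{eq:progress}
F_{k-1}(u_k)\le F_{k-1}(u_{k-1})+\frac{\lambda_k}2(d_{k-1}^2-a_k^2)+15\nu_k\bigl(\sqrt{a_k}+\sqrt{d_{k-1}}\bigr).
\end{equation}
The sample $S_k'$ is independent of $(w_{k-1},w_k)$, and $\norm{w_k-w_{k-1}}\le a_k+d_k$. Lemma~\ref{lem:diff} thus gives
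\begin{equation}\label{eq:track}
\E\norm{e_k-e_{k-1}}_\Sigma\le15\nu_k\E\bigl[\sqrt{a_k}+\sqrt{d_k}\bigr].
\end{equation}

\paragraph{Step 3: summation.}
Consider the potential $\Psi_k=\E[F_k(u_k)+\norm{e_k}_\Sigma+\lambda_{k+1}d_k^2]$.
Since $\abs{F_k-F_{k-1}}\le\norm{e_k-e_{k-1}}_\Sigma$ and $\lambda_{k+1}=8\lambda_k$, inequalities \eqref{eq:progress} and \eqref{eq:track} imply
\[
\Psi_k-\Psi_{k-1}\le\E\Bigl[\tfrac{17}2\lambda_kd_k^2-\tfrac{\lambda_k}2(a_k^2+d_{k-1}^2+d_k^2)+\nu_k\bigl(45\sqrt{a_k}+15\sqrt{d_{k-1}}+30\sqrt{d_k}\bigr)\Bigr].
\]
Bounding the first term by \eqref{eq:dist}, we obtain
\begin{equation}\label{eq:pot}
\Psi_k-\Psi_{k-1}\le\frac{34\nu_k^2}{\lambda_k}+3\max_{x\ge0}\Bigl(555\nu_k\sqrt x-\frac{\lambda_k}2x^2\Bigr)
=O\Bigl(\frac{\nu_k^2}{\lambda_k}+\frac{\nu_k^{4/3}}{\lambda_k^{1/3}}\Bigr).
\end{equation}
The right side is $O(4^{-k}\nu r+2^{-k/3}\nu r^{1/3})$, which sums over $k$ to $O(\nu(r+1))$.
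At the start,
\[
\Psi_0\le\min_KF+2\E\norm{e_0}_\Sigma+\lambda_1r^2\le\min_KF+30\nu_0+8\nu r.
\]
At the end, $\lambda_{J+1}=8N^3\nu/r\ge n\nu/r$ and $\kappa^2=n\nu^2$, so
\[
\E F(w_J)\le\E[F(u_J)+\kappa d_J]\le\Psi_J+\frac{\kappa^2}{4\lambda_{J+1}}\le\Psi_J+\frac{\nu r}4.
\]
This proves the first claim.

In the CVaR case, $\Sigma$ is a singleton, so the iterates do not depend on $b_0$.
We may therefore analyze them with $b_0=R(w_0,\cdot)$, which removes the term $30\nu_0$.
By the second statement of Lemma~\ref{lem:diff}, each square root of a distance above can be replaced by that distance.
The maximum in \eqref{eq:pot} then becomes $O(\nu_k^2/\lambda_k)$, and the total is $O(\nu r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r\ge1$ and $M=M_n(r)$.
Since $\rho(a)$ is at least the mean of $a$, we have $M\ge1/n$, which settles $n\le2$.
Otherwise, let $\Sigma$ be the closed convex hull in $L^2$ of $\{\sigma^\circ:\sigma\in\Sigma_\rho\}$.
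Its members are nonincreasing with values in $[0,nc]$, so it is compact by Helly's selection theorem.
By Lemma~\ref{lem:trunc}, we can take $\kappa=\sqrt{2n}M/r$, and replacing $\rho$ by $\max_{\sigma\in\Sigma}\rho_\sigma$ costs at most $3M$.
Lemma~\ref{lem:local} then bounds the excess risk by $3M+O(M(r+1)/r)=O(M)$.

For CVaR and any $r>0$, every point has excess risk at most $\min\{1,r\}$.
Together with the second claim of Lemma~\ref{lem:local}, this gives $O(\min\{1,r,r/\sqrt{\alpha n}\})$ for all $n$, which is $O(M_n(r))$ by Appendix~\ref{app:examples}.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We use the familiar fact that $n$ samples miss a constant fraction of $n$ coordinates. The scale of each coordinate is chosen according to $\rho$.

\begin{theorem}\label{thm:lower}
For every law-invariant coherent $\rho$, $n\ge2$, and $G,D>0$, there are $K\subseteq\bbR^n$ and $\ell$ satisfying our assumptions such that every algorithm has excess risk at least $M_n(GD)/8$ under some distribution.
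\end{theorem}
\begin{proof}
Let $a$ attain the maximum in the definition of $M_n(GD)$.
The box $K=\prod_i[0,a_i/G]$ has diameter at most $D$.
For $z=(i,y)$ with $i\in[n]$ and $y\in\{0,a_i\}$, set $\ell(w;z)=\abs{Gw_i-y}$.
For $s\in\{0,1\}^n$, let $\caD_s$ be uniform on $\{(i,s_ia_i):i\in[n]\}$.
The optimal risk under $\caD_s$ is zero, and the output $\hat w$ has risk $\rho(x)$, where $x_i=\abs{G\hat w_i-s_ia_i}$.

Draw $s$ uniformly.
Index $i$ is absent from the sample with probability $(1-1/n)^n\ge1/4$.
On that event, $s_i$ is uniform and independent of $\hat w$, so $x_i$ has conditional mean at least $a_i/2$.
Thus $\E x\ge a/8$ coordinatewise.
Convexity, monotonicity, and homogeneity give $\E\rho(x)\ge\rho(\E x)\ge\rho(a)/8$, and some $s$ attains at least this average.
\end{proof}

\section{Conclusions}\label{sec:concl}
When $GD\ge1$, the single quantity $M_n(GD)$ governs dimension-free convex learning under any law-invariant coherent risk measure.
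We have not determined the rate for general $\rho$ when $GD$ is much smaller than one; our results place it between $M_n(GD)/8$ and $O(M_n(1))$.
We also leave open sharp high-probability bounds, and whether one evaluation per sample suffices to attain the minimax rate for every $\rho$.

\appendix
\section{Omitted Proofs}
\subsection{Proof of Lemma~\ref{lem:trunc}}
Let $q_i$ be the integral of $\sigma$ over the cell $((i-1)/n,i/n]$.
The vector $q$ is nonincreasing, so the rearrangement inequality gives
\begin{equation}\label{eq:test}
\inprod{q,a}\le\rho_\sigma(a)\le M\qquad\text{whenever }a\in[0,1]^n\text{ and }\norm{a}\le r.
\end{equation}
In particular, $1/n\le q_1\le M$.
Now take $a_i=\min\{q_i/c,1\}$, so that $\inprod{q,a}\ge c\norm{a}^2$.
If $\norm{a}>r$, then $\inprod{q,ra/\norm{a}}\ge cr\norm{a}>M$, contradicting \eqref{eq:test}.
Hence $\norm{a}\le r$, and $\sum_i[q_i-c]_+\le\inprod{q,a}\le M$.

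On cell $i+1$, we have $\sigma\le nq_i$. Treating the first cell separately,
\[
\norm{\min\{\sigma,nc\}}_2^2\le nc^2(1+\norm{a}^2)\le\frac{2nM^2}{r^2},\qquad
\int_0^1[\sigma-nc]_+\le q_1+\sum_i[q_i-c]_+\le2M.
\]
Also, $0\le\min\{\sigma,nc\}-\sigma^\circ\le c\le M$.
This gives the bound on $\norm{\sigma^\circ}_2$, as well as $\sigma^\circ\le\sigma$ and $\norm{\sigma-\sigma^\circ}_1\le3M$.
The last two facts imply the claim about $\rho(X)$, because $0\le Q_X\le1$.
The formula for $\norm{\sigma^\circ}_2^2$ follows from $k^2=\sum_{j\le k}(2j-1)$.\qed

\subsection{Proof of Lemma~\ref{lem:var}}
Let $p_j=\int_{(j-1)/m}^{j/m}\sigma$. These weights are nonincreasing, and $\sum_jp_j^2\le\kappa^2/m$.
Sort the sample by decreasing loss at $w$. Then
\[
g:=\nabla R_S(w,\sigma)=\sum_{j=1}^mp_j\nabla\ell(w;z_{(j)}).
\]
Form $g^{(i)}$ in the same way from the sample without $z_i$, using the weights $p_1,\dots,p_{m-1}$.
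If $z_i$ has rank $k$, then $\norm{g-g^{(i)}}\le p_k+\sum_{j>k}(p_{j-1}-p_j)\le2p_k$.
Since $g^{(i)}$ does not depend on $z_i$, the Efron--Stein inequality, applied coordinatewise, gives
$\E\norm{g-\E g}^2\le\E\sum_i\norm{g-g^{(i)}}^2\le4\kappa^2/m$.\qed

\subsection{Proof of Lemma~\ref{lem:diff}}
Consider any $X,Y\in[0,1]$ with $\abs{X-Y}\le\delta$, and let hats denote empirical quantities from $m$ independent copies of $(X,Y)$. Set
\[
\caE(\alpha)=\hat T_\alpha(X)-\hat T_\alpha(Y)-T_\alpha(X)+T_\alpha(Y),\qquad\caE^*(a)=\sup_{\alpha\le a}\abs{\caE(\alpha)}.
\]
We prove two estimates, the first for each $a\in(0,1]$:
\begin{align}
a^{-1/2}\norm{\caE^*(a)}_2&\le8\delta/\sqrt m,\label{eq:each}\\
\sum_{j\ge0}2^{j/2}\norm{\caE^*(2^{-j})}_2&\le14/\sqrt m.\label{eq:all}
\end{align}

\paragraph{Proof of \eqref{eq:each}.}
Let $\Delta=X-Y$ and $X_s=Y+s\Delta$ for $s\in[0,1]$.
With an independent uniform variable $\omega$, let $U=U_s$ be the value of $\Pr(X_s>x)+\omega\Pr(X_s=x)$ at $x=X_s$.
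Then $U$ is uniform on $[0,1]$, and $X_s=Q_{X_s}(U)$ almost surely.
The maximum in \eqref{eq:T} for $X_s$ is attained by $\chi=\one\{U\le\alpha\}$.
So $\E[\Delta\one\{U\le\alpha\}]$ is a subgradient of the convex function $s\mapsto T_\alpha(X_s)$.
Likewise, $\frac1m\sum_i\chi_i\Delta_i$ is a subgradient of $s\mapsto\hat T_\alpha(X_s)$, where $\chi_i=\min\{1,[\alpha m-k+1]_+\}$ if $U_i$ is the $k$-th smallest of $U_1,\dots,U_m$.

For $V\in\{1,\Delta\}$, define
\[
Z_V(\alpha)=\frac1m\sum_iV_i\one\{U_i\le\alpha\}-\E[V\one\{U\le\alpha\}].
\]
The weights $\chi_i$ and $\one\{U_i\le\alpha\}$ are filled in the same order, so their differences all have the same sign.
Hence $\frac1m\sum_i\abs{\chi_i-\one\{U_i\le\alpha\}}=\abs{Z_1(\alpha)}$, and the two subgradients differ by at most $\abs{Z_\Delta(\alpha)}+\delta\abs{Z_1(\alpha)}$.

Symmetrize $Z_V$ with random signs, at the cost of a factor $2$.
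Given the data, the symmetrized process is a sequence of partial sums of independent centered terms, ordered by $U_i$.
Doob's $L^2$ inequality costs another factor $2$ and gives
\[
\norm[\Big]{\sup_{\alpha\le a}\abs{Z_V(\alpha)}}_2\le4\norm{V}_\infty\sqrt{a/m}.
\]
As $\caE(\alpha)$ is the integral over $s\in[0,1]$ of the difference of the two subgradients, Minkowski's inequality proves \eqref{eq:each}.

\paragraph{Proof of \eqref{eq:all}.}
Fix $t$, let $p=\Pr(X>t)$, and let $\hat p$ be its empirical version.
We may assume $p>0$, since otherwise $\hat p=p$ almost surely.
For $\alpha\le a$,
\[
\abs{\min\{\alpha,\hat p\}-\min\{\alpha,p\}}\le\min\{1,a/p\}\abs{\hat p-p}.
\]
This is clear for $p\le a$. For $p>a$, the left side is $[\alpha-\hat p]_+\le(\alpha/p)[p-\hat p]_+$.
Since $\norm{\hat p-p}_2\le\sqrt{p/m}$, the $L^2$ norm of the right side, divided by $\sqrt a$, is at most $m^{-1/2}\min\{\sqrt{p/a},\sqrt{a/p}\}$.
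The sum of these bounds over $a=2^{-j}$ is at most $2m^{-1/2}/(1-2^{-1/2})\le7/\sqrt m$.
Integrating over $t$ using \eqref{eq:layer} and Minkowski's inequality, and doing the same for $Y$, proves \eqref{eq:all}.

\paragraph{Combining the estimates.}
Write $\sigma(u)=\mu([u,1])$ and $\mu_j=\mu((2^{-j-1},2^{-j}])$.
Then $\sigma\ge\sum_j\mu_j\one_{(0,2^{-j-1}]}$. Squaring and dropping the cross terms gives $\sum_j2^{-j}\mu_j^2\le2\kappa^2$.
By Cauchy--Schwarz, every $\sigma\in\Sigma$ satisfies
\[
\abs*{\int\caE\,d\mu}\le\sum_j\mu_j\caE^*(2^{-j})\le\sqrt2\kappa\Bigl(\sum_j2^j\caE^*(2^{-j})^2\Bigr)^{1/2}.
\]
By \eqref{eq:each} and \eqref{eq:all}, the last sum has expectation at most $(8\delta/\sqrt m)(14/\sqrt m)=112\delta/m$.
The expected maximum over $\sigma$ is therefore at most $\kappa\sqrt{224\delta/m}\le15\kappa\sqrt{\delta/m}$.

Taking $X=\ell(w;z)$, $Y=\ell(w';z)$, and $\delta=\norm{w-w'}$ proves the first statement.
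The second is \eqref{eq:each} at $a=\alpha$.
For the third, take $Y=0$ and $\delta=1$.\qed

\subsection{The Rates in Table~\ref{tab}}\label{app:examples}
Let $x=r^2/n$.
A uniform coordinate $X$ of a vector feasible for $M_n(r)$ satisfies $0\le X\le\min\{1,r\}$ and $\E X^2\le x$.

\paragraph{CVaR.}
Cauchy--Schwarz gives $M_n(r)\le\min\{1,r,\sqrt{x/\alpha}\}$.
The vector with $k=\lceil\alpha n\rceil$ entries equal to $\min\{1,r/\sqrt k\}$ and the rest zero attains this within a factor $\sqrt2$. This holds for all $r>0$.

\paragraph{The $\chi^2$ ball.}
Its spectra are those of integral one with $\norm{\sigma}_2^2\le1+2\beta$.
Cauchy--Schwarz gives the upper bound. The CVaR spectrum with $\alpha=1/(1+2\beta)$ gives the lower bound.

\medskip
For the remaining rows, let $r\ge1$ and $x\le1/2$.
Let $a$ have $\lfloor r^2\rfloor$ ones and zeros elsewhere, and put $y=\lfloor r^2\rfloor/n\in[x/2,x]$.

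\paragraph{Mean-semideviation.}
For $X\ge0$, we have $\norm{X}_p\le\rho(X)\le2\norm{X}_p$.
Feasibility gives $\norm{X}_p\le x^{1/p}$, and the vector $a$ attains $\norm{X}_p=y^{1/p}$.

\paragraph{The Kullback--Leibler ball.}
Take $\lambda=\frac12\ln(1/x)$. Then $\E e^{\lambda X}\le1+e^\lambda\E X\le2$, so the Gibbs variational inequality gives $\rho(X)\le(\beta+\ln2)/\lambda$.
Conversely, let $\theta=\min\{1,\beta/\ln(1/y)\}$.
By convexity, the spectrum $1-\theta+\theta y^{-1}\one_{(0,y]}$ has divergence at most $\theta\ln(1/y)\le\beta$.
It shows that $\rho(a)\ge\theta$, and $\ln(1/y)\le2\ln(1/x)$ completes the calculation.

\end{document}
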